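# Minimax estimation of latent vectors in a one-mode network aided by a two-mode network with large logits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Latent space model; Minimax rate; One-mode network; Two-mode network

## Abstract

In the generalized latent space model of Fan, Fang, Pu and Qin, a one-mode network on $n_1$ nodes shares its latent vectors with a two-mode network that links these nodes to $n_2$ others. The known guarantees deteriorate exponentially with the scale $\tau$ of the two-mode logits. It is shown that large logits can instead make the two-mode network much more informative, and the limit of this gain is determined. The latent dimension is fixed and the one-mode logits are bounded. The latent vectors and rescaled two-mode parameters are sampled from unknown bounded, compactly supported densities that satisfy a crossing condition. For all $n_2$ and all $1\le\tau\le\infty$, the minimax mean squared error for the inner products of the centered latent vectors is

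$$\frac1{n_1+n_2\min(\tau,n_2)}+\frac1{n_1^2}$$

up to a power of $\ln n_1$. The bounds match up to constants away from the two saturation regimes. In particular, $n_2=n_1$ suffices to square the one-mode rate, up to logarithms, when $\tau\ge n_1$, whereas $n_2=O(\sqrt{n_1})$ never improves its order. The upper bound is attained by an estimator that adapts to $\tau$ but is not computationally efficient.

## 1. Introduction

Network data often record two kinds of ties for the same individuals. A one-mode network links the individuals to each other, as friendships do. A two-mode network links them to objects of another type, such as the artists they follow or the bills they support. Latent space models explain one-mode ties through unobserved low-dimensional vectors (see, e.g., Hoff et al., 2002; Ma et al., 2020). If the same vectors drive both kinds of ties, the two-mode network should help to estimate them.

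Fan et al. (2024) formalized this idea in a logistic model with shared latent vectors and separate degree parameters for each network. Let $n_1$ and $n_2$ be the numbers of individuals and objects, let $\sigma$ be the logistic function, and let $M_D$ bound the two-mode logits. Their Theorem 1 controls the error of the joint maximum likelihood estimator, with a factor of at least $1/\sigma'(M_D)\ge e^{M_D}$. Their Theorem 2, which follows Zhang et al. (2022), shows that a gradient step can improve a one-mode estimate, under a condition that involves $\sigma'(M_D)^2$. Neither theorem gives a mean squared error of smaller order than the one-mode rate $1/n_1$, and both weaken quickly as $M_D$ grows.

There are, however, two reasons for logits to be large. The network may be sparse, which is the interpretation given by Fan et al. (2024). Alternatively, the ties may be nearly determined by the latent vectors, as with legislators who almost always vote according to their positions. In the second case most entries have negligible curvature, but the few entries near the decision boundary locate a node very precisely. An analysis based on the smallest curvature cannot detect this effect.

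Several lines of research are related to our question. Gao et al. (2025) used bipartite networks to improve community detection. Chen et al. (2026) studied a network with auxiliary embeddings in a model with linear means. Their upper bound combines the precisions of the two sources and has an extra term, because the embeddings identify the positions only up to a linear map. The same mechanism produces our term $1/n_1^2$. For nonlinear links, Li et al. (2023) developed likelihood inference for latent space models. Huang and Gu (2026) obtained oracle-efficient estimates in generalized factor models, with conditions and bounds stated through the smallest derivative of the link. Guarantees for one-bit matrix completion have a similar dependence (Davenport et al., 2014).

The closest precedent for the role of the logit scale $\tau$ is logistic regression with observed Gaussian covariates. With $m$ observations, fixed dimension and $\tau\gtrsim1$, the optimal squared error for the direction is $1/(m\tau)+1/m^2$ up to logarithms (Hsu and Mazumdar, 2024; see also Long, 1995; Kuchelmeister and van de Geer, 2024). In a two-mode network, both the covariates and the coefficients are unknown. To our knowledge, no earlier result for the joint model gives an error of smaller order than $1/(n_1+n_2)$.

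In this work, we determine the minimax rate for all $n_2$ and $\tau\ge1$, assuming a fixed dimension, bounded one-mode logits and the random design conditions of Section 3. Up to logarithms, the two-mode network is worth $n_2\min(\tau,n_2)$ additional individuals, until the error reaches $1/n_1^2$. The first part of the lower bound holds even if every parameter other than the shared latent vectors is known. The upper bound requires none of them. Its main ingredient is a curvature inequality for the two-mode likelihood in which the average curvature replaces the smallest one. The inequality holds after a polylogarithmic number of directions have been fixed, and the one-mode network is used to estimate those directions.

Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Models and methodology

### 2.1. Model and notations

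We observe a symmetric binary matrix $A\in\mathbb R^{n_1\times n_1}$ with zero diagonal and a binary matrix $D\in\mathbb R^{n_1\times n_2}$. Given the parameters, the entries $A_{ij}$ with $i<j$ and all entries $D_{ij}$ are independent, with

$$\operatorname{logit}P(A_{ij}=1)=\alpha_i+\alpha_j+Z_i^\top Z_j,\qquad \operatorname{logit}P(D_{ij}=1)=\beta_i+\gamma_j+Z_i^\top W_j,\tag{1}$$

where $Z_i,W_j\in\mathbb R^k$. This is the model of Fan et al. (2024).

To display the scale of the two-mode logits, write $\beta_i=\tau b_i$, $\gamma_j=\tau g_j$ and $W_j=\tau w_j$. Put $d=k+1$, $x_i=(Z_i,b_i)$ and $y_j=(w_j,g_j)$. For $x=(z,b)$ and $y=(w,g)$ in $\mathbb R^d$, define

$$\phi(x,y)=b+g+z^\top w,\qquad F_\tau(s)=\sigma(\tau s),\qquad F_\infty(s)=1\{s>0\}.$$

Then $P(D_{ij}=1)=F_\tau(\phi(x_i,y_j))$, and we allow $1\le\tau\le\infty$. Geometrically, each individual is a point of $\mathbb R^d$, each object is a hyperplane, and $D$ is a noisy record of the side on which each point lies.

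Let $Z$ have rows $Z_i^\top$, and let $J=I-n_1^{-1}11^\top$. A common shift of the $Z_i$ is absorbed by the degree parameters, and rotations are not identifiable. We therefore estimate

$$G=JZZ^\top J\quad\text{under the loss}\quad n_1^{-2}\|\hat G-G\|_F^2.$$

Up to normalization, this is the error measure $\Delta_Z$ in the simulations of Fan et al. (2024). We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. The number $B\ge1$ is the fixed bound in Conditions (C1) and (C2) below. Positive constants $c,C,n_0$, with or without further subscripts, depend only on $k$ and $B$.

### 2.2. Parameter estimation

Write $n=n_1$ and keep only the first $m=\min(n_2,n^2)$ columns of $D$. Set

$$N=\min(n,m),\quad \ell=\ln n,\quad \eta=\ell^{-5},\quad K=\lceil\ell^{22}\rceil,\quad t_0=\lfloor N/\ell^3\rfloor.$$

Let $\mathbb G$ be the set of points of $n^{-3}\mathbb Z^d$ with norm at most $3B$. Let $\mathcal S$ be the set of matrices $JZ'Z'^\top J$ with $Z'\in\mathbb R^{n\times k}$ and $\max_i|Z_i'|\le4B$.

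For $a\in\mathbb R^n$, let $a\oplus a$ be the matrix with entries $a_i+a_j$. The one-mode loss and its profile are

$$L_A(\Theta)=\sum_{i\ne j}\{\ln(1+e^{\Theta_{ij}})-A_{ij}\Theta_{ij}\},\qquad \Lambda(G')=\min_{\|a\|_\infty\le4B^2}L_A(a\oplus a+G').$$

The two-mode loss at a working scale $t$ is

$$L_t(x',y')=\frac1{nm}\sum_{i,j}\left\{t^{-1}\ln\big(1+e^{t\phi(x_i',y_j')}\big)-D_{ij}\phi(x_i',y_j')\right\}.$$

Algorithm 1 builds a list of candidates from $D$ and chooses among them using $A$. Ties are broken by any measurable rule, and $C_A$ is the constant in Lemma 6.

**Algorithm 1: Candidate construction and selection.**

1. Let $\hat G_A$ minimize $\Lambda$ over $\mathcal S$. If $n<n_0$ or $m<\sqrt n$, return $\hat G_A$. Otherwise set $\mathcal L=\{0\}$.

2. For every $t\in\{1,\dots,t_0\}$ and every choice of $x_1^\sharp,\dots,x_K^\sharp,y_1^\sharp,\dots,y_K^\sharp\in\mathbb G$, do the following.

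   (a) For all $i$ and $j$, compute the pilot estimates
   $$\tilde x_i\in\arg\max_{x\in\mathbb G}\sum_{j\le K}(2D_{ij}-1)1\{\phi(x,y_j^\sharp)>0\},$$
   $$\tilde y_j\in\arg\max_{y\in\mathbb G}\sum_{i\le K}(2D_{ij}-1)1\{\phi(x_i^\sharp,y)>0\}.$$

   (b) Tile $\mathbb R^d$ by cubes of side $\eta$. Group the rows, and separately the columns, by the cube that contains their pilot estimate.

   (c) For every assignment of a point of $\mathbb G$ to each group, minimize $L_t(x',y')$ under two constraints. First, $|x_i'-\tilde x_i|\le\eta$ and $|y_j'-\tilde y_j|\le\eta$ for all $i,j$. Second, the average of $x'$ or $y'$ over each group is within $\sqrt d\,n^{-3}$ of the assigned point. If the constraints are feasible, add $JZ'Z'^\top J$ to $\mathcal L$, where $Z'$ is the latent vector part of the minimizer $x'$.

3. Let $\check G$ minimize $\Lambda$ over $\mathcal L$. Return $\hat G=\check G$ if $\|\check G-\hat G_A\|_F^2\le4C_An$, and $\hat G=\hat G_A$ otherwise.

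There are at most $C\eta^{-d}$ groups. Hence $\mathcal L\subset\mathcal S$ satisfies

$$\ln|\mathcal L|\le C\ell(K+\eta^{-d})\le C\ell^{5k+18}.\tag{2}$$

**Remark 1.** Step 2(a) combines the maximum score method of Manski (1975) with exhaustive guessing on a small sample, as in Arora et al. (1999). Algorithm 1 serves to prove that a rate is attainable. It does not run in polynomial time and is not intended for data analysis.

## 3. Theoretical results

We first state the conditions, then give the lower bound and the upper bound.

**(C1)** The vectors $x_i\sim\mu$ and $y_j\sim\nu$ are all independent. The laws $\mu$ and $\nu$ have densities that are at most $B$ and vanish outside the ball of radius $B$ about the origin. The $\alpha_i$ are fixed, with $|\alpha_i|\le B$.

**(C2)** For every $x\in\operatorname{supp}\mu$ there is $y^\circ$ with $\phi(x,y^\circ)=0$ such that the density of $\nu$ is at least $1/B$ on the ball of radius $1/B$ about $y^\circ$. The same holds with the two node types exchanged.

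Condition (C1) gives $M_D\le C\tau$. Condition (C2) is the crossing condition: every node has potential partners on both sides of its decision boundary. Some condition of this kind is needed, since otherwise $D$ could be identically zero. The densities need not be continuous, and their supports need not be connected.

For an example, let $\mu_0$ be uniform on $[-1,1]^d$, and let $\nu_0$ be uniform on

$$\{(w,g):\|w\|_1\le2,\ |g|\le\|w\|_1+1/2\}.$$

Given $x=(z,b)$, choose $w^\circ=\pm e_1$ so that $bz^\top w^\circ\le0$, and put $g^\circ=-b-z^\top w^\circ$. Then $|g^\circ|\le1$. Given $y=(w,g)$, put $x^\circ=-g(\operatorname{sign}w,1)/(\|w\|_1+1)$, so that $\|x^\circ\|_\infty\le5/6$. Both points solve $\phi=0$ and lie uniformly inside the supports. Thus (C1) and (C2) hold for large $B$.

The same is true for the images of $(\mu_0,\nu_0)$ under either of the transformations

$$x\mapsto(\lambda z,b),\qquad y\mapsto(w/\lambda,g),\qquad 1\le\lambda\le2,\tag{3}$$

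$$x\mapsto(z+be_1/4,\,b),\qquad y\mapsto y/(1-e_1^\top w/4).\tag{4}$$

Indeed, these maps are uniformly bi-Lipschitz diffeomorphisms near the supports, and they preserve the sign of $\phi$. The first leaves $\phi$ unchanged, and the second divides it by $1-e_1^\top w/4\in[1/2,3/2]$. Let $B_0=B_0(k)$ be large enough that all these pairs satisfy (C1) and (C2).

Denote the minimax risk by

$$\mathcal R(n_1,n_2,\tau)=\inf_{\hat G}\ \sup_{(\mu,\nu,\alpha)}\ n_1^{-2}\,\mathbb E\|\hat G-G\|_F^2,$$

where the supremum is over all triples satisfying (C1) and (C2).

**Theorem 1.** *Let $n_1\ge n_0$, $n_2\ge1$ and $1\le\tau\le\infty$.*

*(a) Let $\mu$ and $\alpha$ be as in (C1), with the density of $\mu$ at least $1/B$ on some ball of radius $1/B$. Fix any $y_1,\dots,y_{n_2}$ with $|w_j|\le B$. Every estimator, even one given $\mu,\alpha,\tau$ and all $b_i$ and $y_j$, satisfies*

$$n_1^{-2}\,\mathbb E\|\hat G-G\|_F^2\ge\frac c{n_1+n_2\min(\tau,n_2)}.$$

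*With no restriction on the $y_j$, the lower bound $c/(n_1+n_2^2)$ still holds.*

*(b) If $B\ge B_0$, then $\mathcal R(n_1,n_2,\tau)\ge c/n_1^2$.*

The proof is in Appendix A. Part (a) bounds an average over $Z$, so it also bounds the worst case when the latent vectors are fixed effects. It shows that no choice of $O(\sqrt{n_1})$ objects, made independently of the $x_i$, improves the order of the one-mode rate. The next theorem shows that the lower bounds are nearly attained with all parameters unknown.

**Theorem 2.** *Under (C1) and (C2), for all $n_1\ge3$, $n_2\ge1$ and $1\le\tau\le\infty$, the output of Algorithm 1 satisfies*

$$n_1^{-2}\,\mathbb E\|\hat G-G\|_F^2\le C\min\left\{\frac1{n_1},\ \frac1{n_2\tau}+\frac{(\ln n_1)^6}{n_2^2}+\frac{(\ln n_1)^{5k+18}}{n_1^2}\right\}.$$

*The estimator uses only $A$, $D$, $k$ and $B$.*

The proof is in Appendices B–D. We have not tried to optimize the logarithmic exponents. Applying Theorem 1(a) conditionally on the $y_j$ and comparing the bounds gives the following.

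**Corollary 1.** *Let $B\ge B_0$ and $n_1\ge n_0$, and put $r=\{n_1+n_2\min(\tau,n_2)\}^{-1}+n_1^{-2}$. Then*

$$cr\le\mathcal R(n_1,n_2,\tau)\le C(\ln n_1)^{5k+18}\,r.$$

*If also $\tau\le n_2/(\ln n_1)^6$ and $n_2\tau\le n_1^2/(\ln n_1)^{5k+18}$, then $\mathcal R(n_1,n_2,\tau)\asymp1/(n_1+n_2\tau)$.*

To interpret the corollary, suppose that $n_2\asymp n_1$, as in the numerical studies of Fan et al. (2024). With bounded logits, the two-mode network can improve the risk by a constant factor only. As $\tau$ grows, the gain becomes proportional to $\tau$. At $\tau\asymp n_1$ the risk is $n_1^{-2}$ up to logarithms, and neither more objects nor larger logits can take it below that order. With bounded logits, the same accuracy requires about $n_1^2$ objects.

Remark 3 of Fan et al. (2024) asks whether the degree parameters $\beta$ and $\gamma$ affect the estimation of $Z$. Whenever the second part of Corollary 1 applies, revealing $\beta$, $\gamma$ and $W$ improves the minimax risk by at most a constant factor. The degree parameters do matter for identification from $D$ alone, because transformation (4) mixes $\beta$ into $Z$.

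**Proposition 1.** *Let $\tau=\infty$, $B\ge B_0$ and $n_1\ge n_0$. Let $\Pi$ be the orthogonal projector onto the column space of $JZ$. For every $n_2$ and every estimator $\hat\Pi$ based on $D$ alone, some model satisfying (C1) and (C2) has $\mathbb E\|\hat\Pi-\Pi\|_F^2\ge c$.*

The proof is in Appendix E. Thus, when $\tau=\infty$ and $n_2=n_1$, the two-mode network alone cannot consistently estimate even the span of the centered latent vectors. The one-mode network alone gives the rate $n_1^{-1}$. Together they give $n_1^{-2}$ up to logarithms.

## 4. Conclusions

Under (C1) and (C2), we have determined, up to logarithms, how far a two-mode network can improve the estimation of shared latent vectors. The gain increases with the logit scale and is subject to two limits. The limit $1/n_2^2$ reflects the resolution of $n_2$ hyperplanes. The limit $1/n_1^2$ reflects the scale of $Z$, which the two-mode network does not identify.

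Several questions remain open. First, we do not know whether the joint maximum likelihood estimator, or any polynomial-time method, attains the rate for all $\tau$. Second, logarithmic gaps remain near the two limits. Finally, our results do not cover sparse one-mode networks, growing latent dimension, or estimation of the two-mode logits themselves.

## Appendix

Appendix A proves Theorem 1. Appendix B establishes the curvature inequality, and Appendix C applies it to the candidate list. Appendices D and E prove Theorem 2 and Proposition 1.

Unless stated otherwise, $n=n_1\ge n_0$. "With high probability" means with probability at least $1-Cn^{-10}$. Besides the inequalities of Hoeffding and Bernstein, we use three published facts.

**(F1)** Let $X_r$ be independent positive semidefinite $p\times p$ matrices with $\|X_r\|_2\le L$ and $\|\sum_r\mathbb EX_r\|_2\le M$. Then $P(\|\sum_rX_r\|_2\ge s)\le p(eM/s)^{s/L}$ for $s\ge eM$ (Tropp, 2012, Theorem 1.1).

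**(F2)** An $n\times m$ matrix with independent centered entries in $[-1,1]$ has spectral norm at most $C\sqrt{n+m}$ with probability at least $1-Ce^{-n}$. The same holds for a symmetric matrix with independent entries on and above the diagonal (Vershynin, 2018, Section 4.4).

**(F3)** If $X,X'\in\mathbb R^{n\times k}$ and $X$ has smallest singular value $s>0$, then $\min_O\|X'-XO\|_F^2\le2s^{-2}\|X'X'^\top-XX^\top\|_F^2$, where $O$ ranges over orthogonal matrices (Tu et al., 2016, Lemma 5.4).

### Appendix A. Proof of Theorem 1

Let $\mathsf H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ be the squared Hellinger distance. It is subadditive over products, and $\mathsf H$ dominates the total variation distance. Le Cam's two-point argument (see Tsybakov, 2009) gives

$$\mathbb E_P|\hat s-s|^2+\mathbb E_{P'}|\hat s-s'|^2\ge\tfrac12|s-s'|^2\{1-\mathsf H(P,P')\}\tag{S1}$$

for any estimator $\hat s$ and any vectors $s,s'$.

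**Proof of (a).** Write $\mu$ as a mixture in which one component has weight at least $c$ and is uniform on an axis-parallel cube of side $1/(B\sqrt d)$. Let $I_0=\{1,\dots,\lfloor n/2\rfloor\}$. Let $I_1$ consist of the remaining indices drawn from the uniform component. Reveal $I_1$ and all parameters except $s_i=Z_{i1}$, $i\in I_1$. These are then independent and uniform on an interval $U$ of constant length.

With probability at least $1/2$, we have $|I_1|\ge cn$, and the sample covariance of $\{Z_j:j\in I_0\}$ is at least $cI$. Condition on revealed values with these properties. There is then a known vector $p$, supported on $I_0$, with

$$1^\top p=0,\qquad Z^\top p=e_1,\qquad |p|^2\le C/n.$$

Since $Gp=JZe_1$,

$$s_i=(Gp)_i+|I_0|^{-1}\sum_{j\in I_0}\{Z_{j1}-(Gp)_j\}.$$

Substituting $\hat G$ for $G$ defines estimators $\hat s_i$ with

$$\sum_{i\in I_1}(\hat s_i-s_i)^2\le C|(\hat G-G)p|^2\le Cn^{-1}\|\hat G-G\|_F^2.\tag{S2}$$

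Fix $i\in I_1$ and also reveal the other $s_{i'}$. Let $P_s$ be the law of the data when $s_i=s$. The entries of $A$ contribute at most $Cn\epsilon^2$ to $\mathsf H^2(P_s,P_{s+\epsilon})$. Denote the contribution of $D_{ij}$ by $h_j^2(s)$ and its success probability by $\pi_j(s)$. The function $\pi_j$ is monotone with values in $[0,1]$, so

$$\int_{\mathbb R}h_j^2(s)\,ds\le2\int_{\mathbb R}|\pi_j(s+\epsilon)-\pi_j(s)|\,ds\le2\epsilon.\tag{S3}$$

If $\tau<\infty$, the Fisher information of this entry is $\mathcal I_j=\tau^2w_{j1}^2\pi_j(1-\pi_j)$, and $\int\mathcal I_j=\tau|w_{j1}|$. The Cauchy–Schwarz inequality gives $h_j^2(s)\le(\epsilon/4)\int_s^{s+\epsilon}\mathcal I_j$. Hence $\int h_j^2\le B\tau\epsilon^2/4$. With $U_\epsilon=U\cap(U-\epsilon)$, it follows that

$$\int_{U_\epsilon}\mathsf H^2(P_s,P_{s+\epsilon})\,ds\le C\{n\epsilon^2+n_2\min(\tau\epsilon^2,\epsilon)\}.$$

Take $\epsilon=c_0\{n+n_2\min(\tau,n_2)\}^{-1/2}$ with $c_0$ small. Then $|U_\epsilon|\ge|U|/2$, and the average of $\mathsf H(P_s,P_{s+\epsilon})$ over $U_\epsilon$ is at most $1/2$. Integrating (S1) over $U_\epsilon$ yields $\mathbb E(\hat s_i-s_i)^2\ge c\epsilon^2$. Summing over $I_1$ and using (S2) gives $\mathbb E\|\hat G-G\|_F^2\ge cn^2\epsilon^2$.

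For unrestricted $y_j$, use only (S3) and take $\epsilon=c_0(n+n_2^2)^{-1/2}$. ∎

**Proof of (b).** Take $\alpha=0$, draw the parameters from $(\mu_0,\nu_0)$, and compare them with their images under (3) for $\lambda^2=1+c_0/n$. Conditionally on the draw, $D$ has the same law in both models. The squared Hellinger distance between the laws of $A$ is at most $Cn^2(\lambda^2-1)^2\le1/4$ for small $c_0$. The two targets are $G$ and $\lambda^2G$.

By (S1), the sum of the two expected squared Frobenius errors is at least $cn^{-2}\mathbb E\|G\|_F^2$. Since $\mathbb E\|G\|_F^2\ge(\mathbb E\operatorname{tr}G)^2/k\ge cn^2$, this sum is at least $c$. Dividing by $n^2$ proves the claim. ∎

### Appendix B. Curvature of the two-mode likelihood

In Appendices B and C, we assume (C1), (C2) and $\sqrt n\le m\le n^2$.

If $\tau\le t_0$, multiply all $b_i,w_j,g_j$ by $\tau/\lfloor\tau\rfloor\in[1,2)$ and replace $\tau$ by $\lfloor\tau\rfloor$. This changes neither $G$ nor the law of the data. The supports remain in the ball of radius $2B$, and the other constants in (C1) and (C2) change by bounded factors. We may therefore assume that

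$$t=\min(\tau,t_0)\ \text{ is an integer},\qquad 1\le t\le N/\ell^3.$$

Put $F=F_t$ and $f=F'$. Then $f$ is a probability density, and

$$0<f\le t,\qquad |f'|\le tf,\qquad e^{-t|a|}\le f(s+a)/f(s)\le e^{t|a|}.\tag{S4}$$

Write $\bar z=(z,1)$, $\bar w=(w,1)$ and $\phi_{ij}=\phi(x_i,y_j)$. Let $u^\flat$ denote the first $k$ coordinates of $u\in\mathbb R^d$. Then

$$\phi(x+u,y+v)-\phi(x,y)=u^\top\bar w+\bar z^\top v+(u^\flat)^\top v^\flat.\tag{S5}$$

For an array of vectors $u=(u_i)$, let $\|u\|^2$ be the average of the $|u_i|^2$. Write $\langle X_{ij}\rangle=(nm)^{-1}\sum_{i,j}X_{ij}$. Let $[y]$ be a nearest point to $y$ in $n^{-3}\mathbb Z^d$. The first-order Taylor remainder of one summand of $L_t$ is

$$\Psi(s,a)=\int_0^a\{F(s+r)-F(s)\}\,dr=a^2\int_0^1(1-\lambda)f(s+\lambda a)\,d\lambda,\tag{S6}$$

which is convex in $a$.

Lemmas 1 and 2 have mirror versions, with the same proofs, in which the two node types are exchanged. References to these lemmas include the mirror versions.

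**Lemma 1.** *There is $c_1>0$ for which the following hold, where $\mathcal X$ is the $c_1$-neighborhood of $\operatorname{supp}\mu$.*

*(i) Let $y\sim\nu$. For every $x$, the density of $\phi(x,y)$ is at most $C$. For $x\in\mathcal X$, there is a ball $U\subset\mathbb R^k$ such that $(w,\phi(x,y))$ has density at least $c$ on $U\times[-c_1,c_1]$, and $\int_U\bar w\bar w^\top dw\succeq cI$.*

*(ii) With high probability, for all $x\in\mathcal X$,*

$$cI\preceq\frac1m\sum_jf(\phi(x,y_j))\,\bar w_j\bar w_j^\top\preceq CI.$$

*In particular, $m^{-1}\sum_jf(\phi(x,y_j))\le C$.*

**Proof.** The map $y\mapsto(w,\phi(x,y))$ preserves volume, and $w$ is bounded. This gives the upper bound in (i).

For the lower bound, take $y^\circ$ from (C2) for a point of $\operatorname{supp}\mu$ within $c_1$ of $x$. If $|w-w^\circ|\le c_1$ and $|\phi(x,y)|\le c_1$, then $|y-y^\circ|\le Cc_1$. For small $c_1$, such a $y$ lies in the ball of (C2). Take $U=\{w:|w-w^\circ|\le c_1\}$. Its center is bounded and its radius is constant, which gives the matrix inequality.

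By (i), and because $\int f=1$ and $\int_{-c_1}^{c_1}f\ge c$, the expectation of the matrix in (ii) lies between $cI$ and $CI$. Each entry is an average of independent variables bounded by $Ct$, with variances at most $Ct$. Bernstein's inequality bounds the deviations by $C\sqrt{t\ell/m}\le C/\ell$, uniformly over an $n^{-3}$-net of $\mathcal X$. The entries are $Ct^2$-Lipschitz in $x$, so the bound extends to $\mathcal X$. The last assertion concerns the bottom right entry. ∎

Set $\rho=\ell^{-2}$. Let $f_\rho$ be the convolution of $f$ with the $N(0,\rho^2)$ density, and put $h=f-f_\rho$. Then

$$f_\rho\le C/\rho,\quad |f_\rho'|\le C/\rho^2,\quad |h|\le t,\quad |h'|\le2t^2,\quad \int h^2\le2t.\tag{S7}$$

The next lemma shows that $h$ generates a matrix with small spectral norm, although its entries can be large. The first step of the proof is a form of the classical smoothing property of the Radon transform (see Natterer, 1986). The second samples rows and columns in turn, in the spirit of Rudelson and Vershynin (2007).

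**Lemma 2.** *Let $M_q$ be the $n\times m$ matrix with entries $h(\phi(x_i+q,y_j))$. With high probability, $\|M_q\|_2\le C\sqrt{nm}/\ell$ for all $|q|\le1$.*

**Proof.** *Step 1: the integral operator.* Let $p_1,p_2\in L^2(\mathbb R^d)$ vanish outside the ball of radius $3B$. Put $\check p_r(z,\xi)=\int p_r(z,b)e^{\mathrm i\xi b}\,db$. Fourier inversion of $h$ gives

$$\iint h(\phi(x,y))p_1(x)p_2(y)\,dx\,dy=\frac1{2\pi}\int\hat h(\xi)\iint e^{\mathrm i\xi z^\top w}\check p_1(z,\xi)\check p_2(w,\xi)\,dz\,dw\,d\xi.$$

By the bounded supports and Plancherel's theorem in $\mathbb R^k$, the inner double integral has modulus at most

$$\min\{C,(2\pi/|\xi|)^{k/2}\}\,\|\check p_1(\cdot,\xi)\|_{L^2}\|\check p_2(\cdot,\xi)\|_{L^2}.$$

The minimum is at most $C|\xi|^{-1/2}$, and $|\hat h(\xi)|\le1-e^{-\rho^2\xi^2/2}\le(\rho|\xi|)^{1/2}$. The Cauchy–Schwarz inequality and Plancherel's theorem in $\xi$ bound the whole expression by $C\sqrt\rho\,\|p_1\|_{L^2}\|p_2\|_{L^2}$. Since $\mu$ and $\nu$ have bounded densities, the kernel $h(\phi(x+q,y))$ has operator norm at most $C/\ell$ from $L^2(\nu)$ to $L^2(\mu)$.

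*Step 2: sampling.* Fix $q$ and let $R(x,y)=h(\phi(x+q,[y]))$. Rounding changes the kernel by at most $Ct^2n^{-3}\le C/n$, so $R$ also has operator norm at most $C/\ell$. By Lemma 1(i) and (S7), the integral of $R^2$ in either variable is at most $Ct$, uniformly in the other.

The functions $R(x_i,\cdot)$ are independent vectors in a subspace of $L^2(\nu)$ of dimension at most $n^C$. Their squared norms are at most $Ct$, and their second moment operator has norm at most $C\ell^{-2}$. Let $\Sigma$ be their $n\times n$ Gram matrix. It has the same norm as the sum of their outer products, so (F1) gives

$$\|\Sigma\|_2\le C(n\ell^{-2}+t\ell)\le Cn\ell^{-2}.$$

Bernstein's inequality and a union bound over the values of $[y]$ also give

$$\sup_{y\in\operatorname{supp}\nu}\sum_iR(x_i,y)^2\le C(nt+t^2\ell)\le Cnt.$$

Condition on $x_1,\dots,x_n$ satisfying these two bounds. The columns of $(R(x_i,y_j))$ are independent, with second moment matrix $\Sigma$ and squared norms at most $Cnt$. A second use of (F1) gives

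$$\|(R(x_i,y_j))\|_2^2\le C(mn\ell^{-2}+nt\ell)\le Cnm\ell^{-2}.$$

By enlarging $C$, each failure probability can be made smaller than any fixed negative power of $n$. Take a union bound over an $n^{-3}$-net of values of $q$. Undoing the rounding of $y$ and $q$ changes the spectral norm by at most $C\sqrt{nm}/n$. ∎

**Lemma 3.** *Suppose that the events of Lemmas 1 and 2 hold. Partition the rows and the columns into groups within which the true parameters differ by at most $C\eta$. Let $u_i,v_j\in\mathbb R^d$ have norms at most $2\eta$, and let their averages over each group have norms at most $Cn^{-3}$. Suppose that $0\le\zeta\le C/(t\ell)$ and*

$$\Delta_{ij}=u_i^\top\bar w_j+\bar z_i^\top v_j+r_{ij},\qquad |r_{ij}|\le|u_i|(|v_j|+\zeta).$$

*Then*

$$\langle\Psi(\phi_{ij},\Delta_{ij})\rangle\ge c(\|u\|^2+\|v\|^2)-Cn^{-2}.$$

**Proof.** Fix a small constant $\theta\in(0,1/2)$. Taking nets of dyadic shells between radii $n^{-2}$ and $2\eta$, and adding the origin, gives a set $\mathcal Q$ of at most $C_\theta\ell$ vectors of norm at most $2\eta$ with the following property. For each $i$ there is $q_i\in\mathcal Q$ such that

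$$|u_i-q_i|\le\theta|q_i|+n^{-2}.\tag{S8}$$

Put $a_{ij}=q_i^\top\bar w_j$ and

$$\psi_{ij}=F(\phi_{ij}+a_{ij})-F(\phi_{ij})=a_{ij}\int_0^1f(\phi(x_i+\lambda q_i,y_j))\,d\lambda.\tag{S9}$$

The tangent line to $\Psi(\phi_{ij},\cdot)$ at $a_{ij}$ gives

$$\Psi(\phi_{ij},\Delta_{ij})\ge\Psi(\phi_{ij},a_{ij})+\psi_{ij}\{(u_i-q_i)^\top\bar w_j+r_{ij}\}+\psi_{ij}\bar z_i^\top v_j.\tag{S10}$$

By (S6), (S9) and Lemma 1(ii), every row satisfies

$$m^{-1}\sum_j\Psi(\phi_{ij},a_{ij})\ge c|q_i|^2,\qquad m^{-1}\sum_j|\psi_{ij}|\le C|q_i|.$$

Also $|r_{ij}|\le C|u_i|/\ell$. Hence the first two terms on the right of (S10) have total average at least

$$(c-C\theta-C/\ell)\|q\|^2-Cn^{-2},$$

with constants that do not depend on $\theta$. Choose $\theta$ so that the coefficient of $\|q\|^2$ is at least $c/2$ for $n\ge n_0$.

For the last term in (S10), split $f=f_\rho+h$ in (S9). By (S7), the function

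$$y\mapsto(q_i^\top\bar w)f_\rho(\phi(x_i+\lambda q_i,y))$$

is bounded by $C|q_i|/\rho$ and varies by at most $C|q_i|\eta/\rho^2$ within a column group. Compare it with a constant on each group and use the bound on the group averages of $v$. This shows that the contribution of $f_\rho$ has modulus at most

$$C\|q\|(\eta\rho^{-2}\|v\|+\rho^{-1}n^{-3})\le C\ell^{-1}\|q\|\|v\|+Cn^{-2}.$$

For the contribution of $h$, consider the $n_p$ rows with $q_i=p$, where $p\in\mathcal Q$. For fixed $\lambda$, they contribute

$$\frac1{nm}\sum_{s=1}^d\ \sum_{i:q_i=p}\ \sum_j\bar z_{is}\,(M_{\lambda p})_{ij}\,(p^\top\bar w_j)v_{js}.$$

By Lemma 2, this has modulus at most $C\ell^{-1}|p|\sqrt{n_p/n}\,\|v\|$. Integrate over $\lambda$, sum over $p$ and apply the Cauchy–Schwarz inequality. The total is at most

$$C\ell^{-1}|\mathcal Q|^{1/2}\|q\|\|v\|\le C\ell^{-1/2}\|q\|\|v\|.$$

Using (S8) to replace $q$ by $u$, we obtain

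$$\langle\Psi(\phi_{ij},\Delta_{ij})\rangle\ge c\|u\|^2-C\ell^{-1/2}\|u\|\|v\|-Cn^{-2}.\tag{S11}$$

Now exchange rows and columns, approximating $v_j$ by $q_j'\in\mathcal Q$. Only the remainder needs different treatment. We have $|r_{ij}|\le2\eta|v_j|+\zeta|u_i|$, and the first part is handled as before. The new slopes $\psi'_{ij}$ satisfy $|\psi'_{ij}|\le Ct|q_j'|$, so the second part contributes at most $Ct\zeta\|u\|\|q'\|\le C\ell^{-1}\|u\|\|q'\|$. Thus (S11) also holds with $\|v\|^2$ in place of $\|u\|^2$. Adding the two inequalities proves the lemma. ∎

### Appendix C. The properties of the candidate list

Consider the pass through Step 2 that uses $t=\min(\tau,t_0)$, $x_i^\sharp=[x_i]$ and $y_j^\sharp=[y_j]$.

**Lemma 4.** *In this pass, with high probability, $|\tilde x_i-x_i|\le\eta/2$ and $|\tilde y_j-y_j|\le\eta/2$ for all $i,j$.*

**Proof.** Condition on $x_i$, and let $V_i(x)$ be the conditional mean of $(2D_{ij}-1)1\{\phi(x,y_j)>0\}$. The difference $V_i(x_i)-V_i(x)$ is the $\nu$-integral of $|2F_\tau(\phi(x_i,y))-1|$ over the set where $\phi(x_i,y)$ and $\phi(x,y)$ have opposite signs. This is the set where $\phi(x_i,y)$ lies between $0$ and $-(x-x_i)^\top\bar w$.

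We have $|2F_\tau(s)-1|\ge c|s|$ for $|s|\le c_1$. Lemma 1(i) therefore gives, for $x\in\mathbb G$,

$$V_i(x_i)-V_i(x)\ge c\int_U\min\{c_1,|(x-x_i)^\top\bar w|\}^2\,dw\ge c|x-x_i|^2.$$

By the density bound in Lemma 1(i), rounding $y_j$ or $x$ changes the conditional mean by at most $Cn^{-3}$. The pairs $(y_j,D_{ij})$ are conditionally independent over $j$. By Hoeffding's inequality, the score in Step 2(a), divided by $K$, is within $C\sqrt{\ell/K}$ of $V_i(x)$ for all $i$ and all $x\in\mathbb G$, with high probability. Comparing $\tilde x_i$ with $[x_i]$ yields

$$|\tilde x_i-x_i|\le C(\ell/K)^{1/4}\le C\ell^{-21/4}\le\eta/2.$$

The proof for columns is the same. ∎

On this event the groups have the property required in Lemma 3. That lemma holds simultaneously for all admissible partitions, so the dependence of the groups on $D$ causes no difficulty.

**Lemma 5.** *The candidate list satisfies*

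$$n^{-2}\,\mathbb E\min_{G'\in\mathcal L}\|G'-G\|_F^2\le C\left(\frac1{m\tau}+\frac{\ell^6}{N^2}\right).$$

**Proof.** Let $(\hat x,\hat y)$ be a minimizer in Step 2(c), and put $u=\hat x-x$. Its candidate satisfies $n^{-2}\|G'-G\|_F^2\le C\|u\|^2$. The normalized loss is bounded on $\mathcal S$, so events of probability $Cn^{-10}$ are negligible. It suffices to bound $\|u\|^2$ for one assignment of group averages.

*Case 1: $\tau>t=t_0$.* Assign the rounded group averages of the true $x$ and $y$. By Lemma 4, $(x,y)$ is feasible. Put $v=\hat y-y$ and $\Delta_{ij}=\phi(\hat x_i,\hat y_j)-\phi_{ij}$. Optimality and (S5) give

$$\langle\Psi(\phi_{ij},\Delta_{ij})\rangle\le\langle\{D_{ij}-F(\phi_{ij})\}\Delta_{ij}\rangle\le C\big\langle|D_{ij}-F(\phi_{ij})|\,(|u_i|+|v_j|)\big\rangle.$$

Given the parameters, $|D_{ij}-F(\phi_{ij})|$ has mean at most $2e^{-t|\phi_{ij}|}$. Given $x_i$ alone, these variables are independent over $j$, lie in $[0,1]$, and have means at most $C/t$ by Lemma 1(i). Since $N/t\ge\ell^3$, Bernstein's inequality shows that all their row averages are at most $C/t$ with high probability. The same holds for the column averages. Lemma 3 with $\zeta=0$ now yields

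$$c(\|u\|^2+\|v\|^2)\le Ct^{-1}(\|u\|+\|v\|)+Cn^{-2}.$$

Hence $\|u\|^2\le C/t_0^2\le C\ell^6/N^2$.

*Case 2: $\tau=t$.* When $m\gg n$, the column parameters are incidental in the sense of Neyman and Scott (1948), and their errors exceed those of the rows. We therefore expand around the column estimates that would be obtained if the rows were known.

Condition on parameters for which Lemmas 1 and 2 hold. Put $f_{ij}=f(\phi_{ij})$ and $E_{ij}=D_{ij}-F(\phi_{ij})$. The $E_{ij}$ are independent and centered, with $\mathbb EE_{ij}^2=f_{ij}/t$ and $\mathbb E|E_{ij}|=2f_{ij}/t$. Define

$$S_j=\frac1n\sum_iE_{ij}\bar z_i,\qquad H_j=\frac1n\sum_if_{ij}\bar z_i\bar z_i^\top.$$

By Bernstein's inequality, the event $\mathcal E_j=\{|S_j|\le C\sqrt{\ell/(nt)}\}$ has probability at least $1-n^{-20}$.

With the true rows held fixed, the average loss of column $j$ has gradient $-S_j$ at $y_j$. By Lemma 1(ii), its Hessian is at least $cI$ within distance $c_1$ of $y_j$. On $\mathcal E_j$ it therefore has a stationary point $y_j^0=y_j+\delta_j$ with

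$$|\delta_j|\le\zeta:=C\sqrt{\ell/(nt)}.$$

Off $\mathcal E_j$, set $\delta_j=0$. Thus $\delta_j$ depends on $D$ only through column $j$. Note that $\zeta\le\eta/2$, $t\zeta\le C/\ell$ and $t\zeta^2\le C\ell/n$.

Let $\phi^0_{ij}=\phi(x_i,y_j^0)$ and $E^0_{ij}=D_{ij}-F(\phi^0_{ij})$. By (S4),

$$E^0_{ij}=E_{ij}-f_{ij}\bar z_i^\top\delta_j+O(f_{ij}\ell/n).\tag{S12}$$

On $\mathcal E_j$ we have $\sum_iE^0_{ij}\bar z_i=0$. Since $H_j\succeq cI$ and $n^{-1}\sum_if_{ij}\le C$, it follows that

$$\delta_j=H_j^{-1}S_j+O(\ell/n)+O(1_{\mathcal E_j^c}).$$

Now $\mathbb ES_j=0$ and $\mathbb E(E_{ij}S_j)=f_{ij}\bar z_i/(nt)$. Consequently,

$$|\mathbb E\delta_j|\le C\ell/n,\qquad |\mathbb E(E_{ij}\delta_j)|\le Cf_{ij}\ell/(nt)+Cn^{-20}.\tag{S13}$$

Define $T_{ij}=E^0_{ij}\bar w_j^0$, where $\bar w_j^0=\bar w_j+(\delta_j^\flat,0)$. By (S12) and (S13),

$$|\mathbb ET_{ij}|\le Cf_{ij}\ell/n+Cn^{-20},\qquad \mathbb E|T_{ij}|^2\le C(f_{ij}/t+f_{ij}^2\zeta^2)\le Cf_{ij}/t.$$

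For fixed $i$, the $T_{ij}$ are independent. Hence $T_i=m^{-1}\sum_jT_{ij}$ satisfies

$$\mathbb E|T_i|^2\le C\{1/(mt)+\ell^2/n^2\}.\tag{S14}$$

In Step 2(c), assign the rounded group averages of $x$ and $y^0$. Then $(x,y^0)$ is feasible with high probability. Put $v=\hat y-y^0$ and

$$\Delta_{ij}=\phi(\hat x_i,\hat y_j)-\phi^0_{ij}=u_i^\top\bar w_j^0+\bar z_i^\top v_j+(u_i^\flat)^\top v_j^\flat.$$

This has the form required by Lemma 3, with $r_{ij}=(u_i^\flat)^\top(v_j+\delta_j)^\flat$. Moreover, (S4), (S6) and $t\zeta\le C/\ell$ imply $\Psi(\phi^0_{ij},\cdot)\ge c\Psi(\phi_{ij},\cdot)$. Optimality therefore gives

$$c(\|u\|^2+\|v\|^2)-Cn^{-2}\le\langle E^0_{ij}\Delta_{ij}\rangle.$$

On $\bigcap_j\mathcal E_j$, the term $\bar z_i^\top v_j$ contributes zero to the right side. Thus

$$\langle E^0_{ij}\Delta_{ij}\rangle\le\|T\|\|u\|+\frac{\|E^0\|_2}{\sqrt{nm}}\|u\|\|v\|,$$

where $T=(T_i)$. By (F2) and $|E^0_{ij}-E_{ij}|\le Ct\zeta$, we have $\|E^0\|_2\le C\sqrt{nm}/\ell$ with high probability. The last term can then be absorbed, leaving $\|u\|^2\le C\|T\|^2+Cn^{-2}$. Taking expectations and using (S14) completes the proof. ∎

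### Appendix D. Proof of Theorem 2

**Lemma 6.** *Assume (C1) and (C2). Let $\mathcal L\subset\mathcal S$ be a nonempty finite list computed from $D$, and let $\check G$ minimize $\Lambda$ over it. There is a constant $C_A$ such that, with high probability,*

$$\|\hat G_A-G\|_F^2\le C_An,\qquad \|\check G-G\|_F^2\le C\Big(\min_{G'\in\mathcal L}\|G'-G\|_F^2+\ln|\mathcal L|+\ell^2\Big).$$

The first bound is the usual one-mode rate (Ma et al., 2020; Fan et al., 2024). We include its short proof because the second bound uses the same steps.

**Proof.** By (C2) and Hoeffding's inequality, the smallest singular value of $JZ$ is at least $c\sqrt n$ with high probability. Condition on such parameters and on $D$. The list is then fixed, and $A$ still follows (1).

Let $Z_0$ be the average of the $Z_i$. The true logit matrix is $\Theta=a^*\oplus a^*+G$, where $a_i^*=\alpha_i+Z_i^\top Z_0-|Z_0|^2/2$ and $|a_i^*|\le3B^2$. Let $(\cdot,\cdot)_o$ and $\|\cdot\|_o$ be the Frobenius inner product and norm over off-diagonal entries.

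For $a\in\mathbb R^n$ and $G'\in\mathcal S$, put $\Delta=a\oplus a+G'-G$. Since $(G'-G)1=0$, we have $\|\Delta\|_F^2\ge2n|a|^2+\|G'-G\|_F^2$. By (F3) and the boundedness of the latent vectors,

$$\sum_i(G'_{ii}-G_{ii})^2\le Cn^{-1}\|G'-G\|_F^2.$$

It follows that $\sum_i\Delta_{ii}^2\le Cn^{-1}\|\Delta\|_F^2$, and therefore

$$2n|a|^2+\|G'-G\|_F^2\le\|\Delta\|_F^2\le2\|\Delta\|_o^2.\tag{S15}$$

All logits in the definition of $\Lambda$ are bounded. Between any two such logit matrices with difference $\Delta$, the first-order Taylor remainder of $L_A$ thus lies between $c\|\Delta\|_o^2$ and $C\|\Delta\|_o^2$.

Let $E^A$ equal $A-\sigma(\Theta)$ off the diagonal and zero on it. If an admissible $\Theta+\Delta$ has loss no greater than that of $\Theta$, then (F2) gives

$$c\|\Delta\|_o^2\le(E^A,\Delta)_o\le\|E^A\|_2\sqrt{2k+2}\,\|\Delta\|_F\le C\sqrt n\,\|\Delta\|_F.$$

With (S15), this proves the first claim. It also shows that the minimizer $a^0$ in $\Lambda(G)$ satisfies $|\varepsilon|\le C$, where $\varepsilon=a^0-a^*$.

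Put $\Theta^0=a^0\oplus a^0+G$ and $R^A=A-\sigma(\Theta^0)$. Moving $a_i^0$ toward $a_i^*$ is feasible, so $\varepsilon_i\sum_{j\ne i}R^A_{ij}\ge0$. By the mean value theorem, $R^A_{ij}=E^A_{ij}-\omega_{ij}(\varepsilon_i+\varepsilon_j)$ with $c\le\omega_{ij}\le1/4$. Hoeffding's inequality then gives, for all $i$ with high probability,

$$cn|\varepsilon_i|\le\Big|\sum_jE^A_{ij}\Big|+\|\varepsilon\|_1\le C\sqrt{n\ell}.$$

Thus $\|\varepsilon\|_\infty\le C\sqrt{\ell/n}$, and $a^0$ is an interior minimizer. In particular, $(R^A,a\oplus a)_o=0$ for every $a$.

For $G'\in\mathcal L$, put $\Gamma=G'-G$. Let $\Gamma^\perp$ be its residual after projection onto the matrices $a\oplus a$, in the off-diagonal inner product with weights $\sigma'(\Theta_{ij})$. This residual does not depend on $A$, and $\|\Gamma^\perp\|_o\le C\|\Gamma\|_F$. For $i\ne j$,

$$R^A_{ij}=E^A_{ij}-\sigma'(\Theta_{ij})(\varepsilon_i+\varepsilon_j)+O(\ell/n).$$

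The two orthogonality relations therefore give

$$(R^A,\Gamma)_o=(R^A,\Gamma^\perp)_o=(E^A,\Gamma^\perp)_o+O(\ell\|\Gamma\|_F).$$

Let $\kappa^2=\ln|\mathcal L|+\ell^2$. Hoeffding's inequality and a union bound show that, with high probability, $|(R^A,\Gamma)_o|\le C\kappa\|\Gamma\|_F$ for all candidates.

Finally, expand $L_A$ at $\Theta^0$. Use (S15) for a lower bound and the choice $a=a^0$ for an upper bound. This gives

$$c\|\Gamma\|_F^2-C\kappa\|\Gamma\|_F\le\Lambda(G')-\Lambda(G)\le C\|\Gamma\|_F^2+C\kappa\|\Gamma\|_F.$$

Comparing $\check G$ with the candidate nearest to $G$ proves the second claim. ∎

**Proof of Theorem 2.** The normalized loss is bounded, so the case $n<n_0$ follows by enlarging $C$. If $m<\sqrt n$, the asserted bound is $C/n$, which follows from the first part of Lemma 6.

In the remaining case, work on the event of Lemma 6. Step 3 ensures that $\|\hat G-G\|_F\le3\sqrt{C_An}$. If it rejects $\check G$, then $\|\check G-G\|_F>\sqrt{C_An}\ge\|\hat G_A-G\|_F$. In either case,

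$$\|\hat G-G\|_F^2\le\min\{9C_An,\ \|\check G-G\|_F^2\}.$$

Lemmas 5 and 6 and inequality (2) now give

$$n^{-2}\,\mathbb E\|\hat G-G\|_F^2\le C\min\left\{\frac1n,\ \frac1{m\tau}+\frac{\ell^6}{N^2}+\frac{\ell^{5k+18}}{n^2}\right\}.$$

The theorem follows because $1/(m\tau)\le1/(n_2\tau)+1/n^2$ and $1/N^2\le1/n_2^2+1/n^2$. ∎

### Appendix E. Proof of Proposition 1

Draw the parameters from $(\mu_0,\nu_0)$ and apply (4). Both models satisfy (C1) and (C2). The signs of all $\phi(x_i,y_j)$ are unchanged, so for $\tau=\infty$ the two parameter sets produce the same $D$. Let $\Pi$ and $\Pi'$ be the two projectors.

Under $\mu_0$, the coordinates $z_1,\dots,z_k,b$ are independent and centered, with equal variances. The transformation replaces $z_1$ by $z_1+b/4$. By the law of large numbers, $k-1$ principal angles between the two column spaces tend to zero, and the squared sine of the remaining angle tends to $1/17$. Hence $\mathbb E\|\Pi-\Pi'\|_F^2\to2/17$ as $n_1\to\infty$. This expectation does not depend on $n_2$. The claim follows from

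$$\|\hat\Pi-\Pi\|_F^2+\|\hat\Pi-\Pi'\|_F^2\ge\tfrac12\|\Pi-\Pi'\|_F^2.\qquad∎$$
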